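# Implementing Dempster's Rule for Evidence that Cuts Across a Hierarchy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article determines which kinds of dichotomous evidence can be pooled efficiently on a given hierarchy of possible answers. We define a width that measures how the hypotheses and their complements cut across the tree; hierarchical evidence has width at most one. For each fixed width, the exact degree of belief in any subset can be computed in polynomial time. Conversely, for any kind of evidence that has unbounded width and is closed under deleting hypotheses and answers, pooling three bodies of that kind is #P-hard. The algorithm rests on a polynomial bound for the rank of the commonality function across each edge of the tree.

## Introduction

Shafer and Logan [16] showed that Dempster's rule can be implemented in linear time when every item of evidence bears for or against a node of a tree of hypotheses. Their algorithm extends that of Barnett [1] and replaces the approximation of Gordon and Shortliffe [6]. Some restriction on the evidence is needed, for Orponen [11] proved that the rule is #P-complete in general.

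The restriction to nodes is severe, however. Diseases that are classified by organ also differ in severity and in age of onset, and evidence about these features bears on sets that cut across many branches. Qualitative Markov trees [17] accommodate such evidence when the interaction between branches is discerned by small partitions. Pinto Prieto and de Haan [13] look for hierarchical structure within a general body of evidence. These methods give sufficient conditions for efficient computation, but they do not say where it ends.

In this article we locate the boundary for dichotomous evidence on a given tree. We define the *width* of a family of hypotheses relative to the tree and prove two results.

First, for width at most $k$ and an input of $N$ bits, the exact degree of belief in any given subset can be computed in time $N^{O(k^2\log(k+1))}$ (Theorem 4.2). This goes beyond the width-based methods for model counting [14]: there are families of width at most four on $n$ answers whose incidence graphs have mim-width $\Omega(\sqrt n)$.

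Second, bounded width is necessary in the following sense (Theorem 5.3). Take any kind of evidence that is closed under deleting hypotheses and answers. If its width is bounded, any fixed number of bodies of that kind can be pooled in polynomial time. If not, pooling three bodies is #P-hard. The number three cannot be reduced to two.

The main step is a bound on rank. The commonality function defines a matrix across each edge of the tree, and we show that bounded width forces its rank to be polynomial. The proof eliminates possibilities in rounds, as in the communication protocol of Yannakakis [20]. It uses an analogue of the container lemma that Braverman, Kol, Moran and Saxena [3] proved for halfspaces, with the tree taking the place of geometry. That low rank permits efficient computation is a known principle, found in hierarchical tensor formats [7], in the minimization of tree automata [9], and in the recent work of de Colnet and Szeider [5] on Boolean functions. Our contributions are the rank bound and the classification.

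Section 1 collects the facts we need about belief functions and trees. Section 2 defines width and gives examples. We prove the rank bound in Section 3, derive the algorithm in Section 4, and prove the converse in Section 5. Section 6 concerns generalizations.

## 1. The Mathematics of Belief Functions on a Tree

Let $\Theta$ be a frame of $n\ge2$ possible answers, and write $\bar A$ for $\Theta-A$. For the interpretation of belief functions, see Shafer [15].

### 1.1. Dichotomous evidence

A *dichotomous belief function* with dichotomy $\{A,\bar A\}$ corresponds to a random subset that equals $A$ with probability $A^+$, equals $\bar A$ with probability $A^-$, and otherwise equals $\Theta$. We take these probabilities to be rational. When $A^+=0$, we have a simple support function *against* $A$.

Let $\chi_E(X)$ be 1 if $X$ meets $E$ and 0 otherwise. The probability that the random subset contains $X$ is its *commonality*,

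$$1-A^+\chi_{\bar A}(X)-A^-\chi_A(X). \tag{1}$$

Suppose we have $\ell$ such belief functions, with independent random subsets $S_1,\dots,S_\ell$ and commonalities $Q_1,\dots,Q_\ell$. Put $S=S_1\cap\dots\cap S_\ell$ and

$$Q(X)=\Pr[S\supseteq X]=Q_1(X)\cdots Q_\ell(X).$$

By inclusion and exclusion,

$$Z(C):=\Pr[S\cap C=\emptyset]=\sum_{X\subseteq C}(-1)^{|X|}Q(X). \tag{2}$$

Dempster's rule conditions on $S\ne\emptyset$. It applies when $Z(\Theta)<1$, and it gives

$$\mathrm{Pl}(C)=\frac{1-Z(C)}{1-Z(\Theta)},\qquad \mathrm{Bel}(B)=1-\mathrm{Pl}(\bar B). \tag{3}$$

Our task is therefore to evaluate (2).

### 1.2. Trees and their sides

By a *tree* on $\Theta$ we mean an unrooted tree whose leaves are the answers and whose other vertices have degree three. Removing an edge divides $\Theta$ into two *sides*, $P$ and $\bar P$. A side with more than one element is the disjoint union of two smaller sides, which we call its *halves*.

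A hierarchy in the sense of [16] becomes such a tree if we split its large sibs in any way and suppress its root. Every node of the hierarchy below the root is then a side.

The *comb* on a linearly ordered frame is the tree whose sides are the singletons, the proper initial segments, and the complements of these.

**Lemma 1.1.** *Suppose that at least one side of each edge is marked. Then either $\Theta$ is the union of three disjoint marked sides, or $\Theta-\{\theta\}$ is marked for some $\theta$.*

**Proof.** Direct each edge away from a marked side. Some vertex has all its edges directed towards it. If it has degree three, the first alternative holds, and if it is a leaf, the second holds. □

It follows that for any set $U$ of at least two leaves, some edge has at least a third of $U$ on each side. Otherwise we could mark the sides containing less than a third of $U$, and neither alternative would hold.

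## 2. Evidence that Cuts Across the Tree

A *family of hypotheses* is a set $\mathcal H$ of non-empty proper subsets of $\Theta$ that is closed under complementation. We write $m=|\mathcal H|$. A *body of evidence on $\mathcal H$* is a list of dichotomous belief functions whose dichotomies come from $\mathcal H$.

A *bridge* across a side $P$ is a triple $(a,E,b)$ with $E\in\mathcal H$, $a\in E\cap P$ and $b\in E\cap\bar P$. We call $a$ and $b$ its *ends*. Two bridges are *separate* if the hypothesis of each contains neither end of the other. The *width* of $\mathcal H$ is the largest number of pairwise separate bridges across a single side.

Width does not limit how many hypotheses cross an edge, or how many crossings one hypothesis makes. Notice also that the width of a union of families is at most the sum of their widths.

### 2.1. Examples

The width is at most one exactly when every hypothesis is a side, which is Shafer and Logan's case. Indeed, two separate bridges require a hypothesis $A$ such that $A$ and $\bar A$ both meet both sides of some edge. Conversely, such an $A$ gives two separate bridges, one with hypothesis $A$ and one with $\bar A$. No side has this property. If $A$ does not have it, we may mark on each edge a side contained in $A$ or in $\bar A$, and Lemma 1.1 shows that $A$ is a side.

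The following observation gives further examples. Suppose $\mathcal H$ consists of the members of $\mathcal G$ and their complements, and no two separate bridges have both their hypotheses in $\mathcal G$. Then the width is at most two. For if $(a,\bar E,b)$ and $(a',\bar F,b')$ are separate, so are $(a',E,b')$ and $(a,F,b)$. The observation applies to each of the following choices of $\mathcal G$.

(1) A chain of nested sets, on any tree. Such a chain represents the thresholds of a numerical score, which need have no relation to the hierarchy.

(2) The intervals of a linear order, on its comb. Two intervals that cross the same initial segment are nested on that segment.

(3) The sets $\{y<\lambda(x)\}$, with $\lambda$ affine, when the answers are points of the plane with distinct abscissas and the comb is ordered by abscissa. Separate bridges would make a difference $\lambda-\lambda'$ both positive and negative at an abscissa dividing the two sides.

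Thus we may have evidence for and against all half-planes, all intervals of the abscissa, and all thresholds of a fixed number of further scores, and the width will remain bounded.

### 2.2. Comparison with mim-width

The *incidence graph* joins each answer to the hypotheses containing it. Take a tree whose leaves are all the vertices of this graph, both answers and hypotheses. For each edge of the tree, find the largest induced matching in the graph formed by the incidences that join its two sides. The *mim-width* is the maximum over edges, minimized over trees. Sæther, Telle and Vatshelle [14] count models in polynomial time when a tree of bounded mim-width is given.

A tree of mim-width $t$ induces a tree on $\Theta$ for which our width is at most $2t$. For among any pairwise separate bridges, at least half have their hypotheses on one side, and these hypotheses form an induced matching with their ends on the other side. There is no converse.

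**Proposition 2.1.** *For each $h\ge2$ there is a family on $2h^2$ answers that has width at most four on a comb and whose incidence graph has mim-width greater than $h/40$.*

**Proof.** The answers are $a_{ij}$ and $b_{ij}$, for $1\le i,j\le h$. List the $a_{ij}$ row by row, and then the $b_{ij}$ column by column. The hypotheses are the consecutive pairs in this list, the sets

$$E_{ij}=\{a_{ij},b_{ij}\}\cup\{a_{rs}\mid r<i\}\cup\{b_{rs}\mid s<j\},$$

and their complements.

The pairs are intervals, so with their complements they contribute at most two to the width. Consider two of the $E_{ij}$. If they differ in both indices, they are nested on the $a$'s and nested on the $b$'s, and one side of every edge consists only of $a$'s or only of $b$'s. If they share an index, one of their two set differences is a singleton. In neither case can they be the hypotheses of separate bridges. So the total width is at most four.

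Now suppose the mim-width is $t\le h/40$. Choose an edge of an optimal tree with at least a third of the answers on each side, and color the two sides red and blue.

There are at most $2t$ changes of color along our list. For every second change gives a system of disjoint pairs, and each of these hypotheses differs in color from one of its two elements. Hence at most $2t$ rows of $a$'s and columns of $b$'s contain both colors.

For fixed $i$, the incidences $a_{ij}E_{ij}$ form an induced matching. So do the incidences $b_{ij}E_{ij}$ for fixed $j$. Hence $a_{ij}$ and $b_{ij}$ differ in color for at most $2th$ pairs $(i,j)$. Each color therefore occurs on at least $h^2/3-th$ of the $a$'s and on at least that many of the $b$'s. So at least $h/3-3t$ rows of $a$'s are entirely red, and at least that many columns of $b$'s are entirely blue. This gives $(h/3-3t)^2\le2th$, which is false for $t\le h/40$. □

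## 3. The Interaction of Evidence Across an Edge

Throughout this section, $\mathcal H$ is non-empty and has width at most $k$, where $k\ge1$. For a side $P$, let $M_P$ be the matrix

$$M_P(X,Y)=Q(X\cup Y),\qquad X\subseteq P,\quad Y\subseteq\bar P.$$

We shall bound its rank. Write $\mathcal H_\theta$ for the set of hypotheses containing $\theta$.

Recall that a system of sets *shatters* a set $J$ if its intersections with $J$ include every subset of $J$. Its *VC-dimension* is the largest size of a shattered set. We use three published facts.

- A system of sets shatters at least as many sets as it has members (Pajor [12]).
- If $\mathcal J_1$ and $\mathcal J_2$ are systems of subsets of a $d$-element set, both closed under taking subsets, then $|\mathcal J_1\cap\mathcal J_2|\ge|\mathcal J_1||\mathcal J_2|/2^d$ (Kleitman [10]).
- If a system has VC-dimension at most $d$, $\mu$ is a probability measure and $0<\eta\le1$, then a subsystem whose pairwise symmetric differences have measure greater than $\eta$ has at most $e(d+1)(2e/\eta)^d$ members (Haussler [8]).

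**Lemma 3.1.** *The system $\{\mathcal H_\theta\mid\theta\in\Theta\}$ has VC-dimension less than $8k$.*

**Proof.** Suppose it shatters $\{E_1,\dots,E_d\}$, with $d\ge8k$. Choose $2^d$ answers that realize all the patterns of membership, and identify them with the subsets of $\{1,\dots,d\}$. Some edge has at least $2^d/3$ of them on each side. By the theorems of Pajor and Kleitman, at least $2^d/9$ index sets $J$ are shattered by both sides.

Fix such a $J$. For each $j\in J$, each side has an answer that lies in $E_j$ and in no other $E_i$ with $i\in J$. These answers give $|J|$ pairwise separate bridges, so $|J|\le k\le d/8$. But by Hoeffding's inequality, the fraction of index sets of size at most $d/8$ is at most $e^{-9d/32}\le e^{-9/4}<1/9$. □

Given a probability measure $\mu$ on $\mathcal H$, call an answer $\theta$ *heavy* if $\mu(\mathcal H_\theta)\ge1/(8k)$.

**Lemma 3.2.** *There is a number $L=2^{O(k\log(k+1))}$, depending only on $k$, with the following property. For every $\mu$, the heavy answers can be partitioned into at most $L$ cells so that, for each cell, the hypotheses containing the whole cell have measure at least $1/(32k)$.*

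**Proof.** Put $\delta=1/(4k(k+1))$ and $\eta=\delta/(8k)$. Define the distance between $\theta$ and $\theta'$ to be $\mu(\mathcal H_\theta\,\triangle\,\mathcal H_{\theta'})$. Choose a maximal set of heavy answers at pairwise distances greater than $\eta$, and call them centers. By Lemma 3.1 and Haussler's theorem, there are at most $8ek(2e/\eta)^{8k}$ centers. Assign each heavy answer to a center within distance $\eta$. It suffices to divide each resulting group into at most three suitable cells.

Let $W$ be a group, with center $\theta_0$. Draw $E$ from $\mu$ conditional on $\theta_0\in E$. Since $\theta_0$ is heavy,

$$\Pr[\theta\notin E]\le8k\eta=\delta\qquad\text{for every }\theta\in W. \tag{4}$$

Fix a side $P$, and let $\gamma$ be the probability that $W-E$ meets both $P$ and $\bar P$. We claim that $\gamma\le1/2$. We may assume $\gamma>0$.

For each $E$ in this event, fix $a\in(W-E)\cap P$ and $b\in(W-E)\cap\bar P$. Since $\mathcal H$ is closed under complementation, $(a,\bar E,b)$ is a bridge. Draw $k+1$ such bridges independently, conditional on the event. They cannot be pairwise separate, so for some $i\ne j$ an end of the $i$th lies in $\bar E_j$. By (4) and independence, this has probability at most $2\delta/\gamma$ for each ordered pair $(i,j)$. Hence $1\le2k(k+1)\delta/\gamma$, which proves the claim.

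It follows that every edge has a side $P$ for which $\Pr[W\cap P\subseteq E]\ge1/4$. Mark all such sides and apply Lemma 1.1. In the first alternative, the intersections of $W$ with the three sides are our cells. In the second, we use $W-\{\theta\}$ and $W\cap\{\theta\}$; the latter is contained in $E$ with probability at least $1-\delta$. We discard empty cells. Each cell is contained in $E$ with probability at least $1/4$, and we conditioned on an event of measure at least $1/(8k)$. □

The next lemma ensures that heavy answers are plentiful for the measures we shall use.

**Lemma 3.3.** *Let $\mathcal B$ be a non-empty set of bridges across $P$, and let $\mu$ be the distribution of the hypothesis of a uniformly chosen member of $\mathcal B$. Then for one of the sides $P$ and $\bar P$, at least a fraction $1/(8k)$ of the bridges in $\mathcal B$ have a heavy end on that side.*

**Proof.** Join two distinct members of $\mathcal B$ when they are not separate. This graph has no independent set of size $k+1$. By Turán's theorem, its average degree is at least $|\mathcal B|/k-1$. A bridge is not separate from itself, so two independently chosen bridges $(a,E,b)$ and $(a',E',b')$ fail to be separate with probability at least $1/k$. By symmetry,

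$$2\Pr[a\in E']+2\Pr[b\in E']\ge1/k.$$

Suppose, for example, that $\Pr[a\in E']\ge1/(4k)$. This probability is the expected value of $\mu(\mathcal H_a)$, which is at most $\Pr[a\text{ is heavy}]+1/(8k)$. □

A *block* is a product $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a non-empty set of subsets of $P$ and $\mathcal Y$ is a non-empty set of subsets of $\bar P$.

**Theorem 3.4.** *For each side $P$, the pairs $(X,Y)$ can be partitioned into $(nm)^{O(k^2\log(k+1))}$ blocks such that, on each block:*

(a) *either $X=Y=\emptyset$ throughout, or some fixed answer lies in $X\cup Y$ throughout;*

(b) *for each $E\in\mathcal H$, the value $\chi_E(X\cup Y)$ is a function of $X$ alone or of $Y$ alone.*

*Consequently, $M_P$ has rank at most $(nm)^{O(k^2\log(k+1))}$ for every body of evidence on $\mathcal H$.*

**Proof.** Order the answers. Classify the pairs by the first element of $X$ and the first element of $Y$, with separate classes for the empty set. This gives at most $n^2$ blocks that satisfy (a). We now refine them.

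Call a bridge $(a,E,b)$ *dead* in a block $\mathcal X\times\mathcal Y$ if $a$ lies in no member of $\mathcal X$, or $b$ lies in no member of $\mathcal Y$, or $X\cup Y$ meets $E$ throughout the block. Otherwise call it *live*. A dead bridge stays dead when the block is subdivided.

Suppose a block has live bridges, and apply Lemma 3.3 to the set of them. Say the side it provides is $P$; the other case is symmetric. Take the cells given by Lemma 3.2 for the same $\mu$, and order them. Divide $\mathcal X$ into at most $L+1$ parts. One part consists of the sets that contain no heavy answer. The other sets are classified by the first cell they meet.

In the first part, every bridge with a heavy end in $P$ is dead. In the part belonging to a cell, every bridge whose hypothesis contains that cell is dead. So in each new block, at least a fraction $1/(32k)$ of the previously live bridges have died.

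There are at most $n^2m$ bridges. After $t=\lfloor32k\ln(n^2m)\rfloor+1$ rounds of subdivision, therefore, no block has a live bridge. The number of blocks is at most

$$n^2(L+1)^t=(nm)^{O(k^2\log(k+1))}.$$

To verify (b), take a final block and a hypothesis $E$. If $X\cup Y$ meets $E$ throughout, then $\chi_E$ is constant. Otherwise, suppose some member of $\mathcal X$ meets $E$ at $a$ and some member of $\mathcal Y$ meets $E$ at $b$. Then $(a,E,b)$ is live, which is impossible. So no member of $\mathcal X$ meets $E$, or else no member of $\mathcal Y$ does. This proves (b).

Finally, consider a factor (1) of $Q(X\cup Y)$. By (a), at least one of $\chi_A$ and $\chi_{\bar A}$ is constant on the block. By (b), the factor is then a function of $X$ alone or of $Y$ alone. So $Q(X\cup Y)$ has the form $u(X)v(Y)$ on the block. Extending $u$ and $v$ by zero, we express $M_P$ as a sum of matrices of rank at most one, with one matrix for each block. □

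In words, a logarithmic number of bits about $X$ and $Y$ is enough to assign each item of evidence to one side of the edge. The assignment varies from block to block. This is why we do not need a small partition of $\Theta$ that discerns the interaction.

## 4. Implementing Dempster's Rule

The algorithm never constructs the blocks of Theorem 3.4. It has two stages. The first attaches to each side a short list of subsets that can stand for all its subsets. The second passes messages expressed in terms of these lists.

Call a list $\mathcal R_P$ of subsets of $P$ *representative* for $Q$ if the corresponding rows of $M_P$ form a basis of its row space. Suppose we have such a list for every side. Since $M_{\bar P}$ is the transpose of $M_P$, the columns indexed by $\mathcal R_{\bar P}$ form a basis of the column space of $M_P$. So the submatrix $G_P$ on $\mathcal R_P\times\mathcal R_{\bar P}$ is square and nonsingular. Moreover, a linear relation among rows of $M_P$ holds as soon as it holds in the columns $\mathcal R_{\bar P}$.

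### 4.1. First stage

We bring in the belief functions one at a time. For the empty product $Q=1$, we take $\mathcal R_P=\{\emptyset\}$. Suppose we have representative lists for a partial product $Q$, and we want them for $Q'=QQ_i$, where $Q_i$ has dichotomy $\{A,\bar A\}$.

The *type* of a set $X$ is the pair $(\chi_A(X),\chi_{\bar A}(X))$. For $X\subseteq P$, let $u_P(X)$ be a vector with four segments, one for each type, and each indexed by $\mathcal R_{\bar P}$. The segment for the type of $X$ has the entries $Q(X\cup Y)$, for $Y\in\mathcal R_{\bar P}$. The other segments are zero.

**Lemma 4.1.** *Suppose $\sum_Xc_Xu_P(X)=0$. Then*

(a) *$\sum_Xc_XQ'(X\cup Y)=0$ for every $Y\subseteq\bar P$;*

(b) *if $P$ and $P'$ are the halves of a side $P''$, then $\sum_Xc_Xu_{P''}(X\cup Y)=0$ for every $Y\subseteq P'$.*

**Proof.** Fix a type. By assumption, the sum of $c_XQ(X\cup V)$ over the sets $X$ of that type vanishes for $V\in\mathcal R_{\bar P}$. Hence it vanishes for all $V\subseteq\bar P$. Both $Q_i(X\cup Y)$ and the type of $X\cup Y$ depend on $X$ only through its type. So each sum in (a), and each coordinate of the sum in (b), is a linear combination of these vanishing sums. □

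We visit all the sides in order of increasing size and construct auxiliary lists $\mathcal U_P$. For a singleton $P$, the candidates are $\emptyset$ and $P$. For a larger side, the candidates are the unions of one set from the auxiliary list of each half. We let $\mathcal U_P$ be a maximal set of candidates whose vectors $u_P$ are linearly independent.

By induction, these vectors span all the $u_P(X)$. Indeed, Lemma 4.1(b) allows us to replace the part of $X$ in one half by a combination of listed sets, and then to do the same in the other half.

By Lemma 4.1(a), the rows indexed by $\mathcal U_P$ span the row space of the matrix for $Q'$. Likewise, the columns indexed by $\mathcal U_{\bar P}$ span its column space. A maximal independent set of rows of the submatrix on $\mathcal U_P\times\mathcal U_{\bar P}$ is therefore a representative list for $Q'$.

### 4.2. Second stage

Now let $Q$ be the full product. Given rational numbers $\alpha_\theta$ and $\beta_\theta$, put

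$$w_P(X)=\prod_{\theta\in X}\alpha_\theta\prod_{\theta\in P-X}\beta_\theta\qquad(X\subseteq P).$$

We shall compute $\sum_Xw_\Theta(X)Q(X)$. To obtain $Z(C)$, take $\beta_\theta=1$ for all $\theta$, with $\alpha_\theta=-1$ on $C$ and $\alpha_\theta=0$ elsewhere.

The *message* from $P$ is the unique vector $\lambda_P$ such that

$$\sum_{R\in\mathcal R_P}\lambda_P(R)\,Q(R\cup Y)=\sum_{X\subseteq P}w_P(X)\,Q(X\cup Y)\qquad\text{for all }Y\subseteq\bar P. \tag{5}$$

To find it, we evaluate the right-hand side for $Y\in\mathcal R_{\bar P}$ and solve a linear system with matrix $G_P$. For a singleton, the right-hand side has two terms. If $P$ has halves $P_1$ and $P_2$, then by (5) for each half it equals

$$\sum_{R_1\in\mathcal R_{P_1}}\ \sum_{R_2\in\mathcal R_{P_2}}\lambda_{P_1}(R_1)\,\lambda_{P_2}(R_2)\,Q(R_1\cup R_2\cup Y).$$

Once we have the messages from both sides of one edge, the desired sum is

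$$\sum_{R\in\mathcal R_P}\ \sum_{R'\in\mathcal R_{\bar P}}\lambda_P(R)\,\lambda_{\bar P}(R')\,Q(R\cup R').$$

### 4.3. Complexity analysis

The input consists of the tree, the explicitly listed hypotheses, the belief functions, and a subset $B$. Let $N$ be its length in bits.

**Theorem 4.2.** *Suppose the hypotheses have width at most $k\ge1$ on the given tree. A deterministic algorithm decides whether the dichotomous belief functions are in total conflict and, if they are not, computes $\mathrm{Bel}(B)$ and $\mathrm{Pl}(B)$ exactly. It uses $N^{O(k^2\log(k+1))}$ bit operations.*

**Proof.** Let $\rho$ be the largest rank of $M_P$ over all sides and all partial products. Theorem 3.4 applies to every partial product, so $\rho\le N^{O(k^2\log(k+1))}$.

There are $O(n)$ sides. Each auxiliary list has at most $4\rho$ members, so each step of the first stage is a Gaussian elimination on at most $16\rho^2$ vectors of length at most $4\rho$. The entries are zeros or values of partial products at explicit subsets. They therefore have a number of bits polynomial in $N$.

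In the second stage, the right-hand side of (5) is a sum of at most $2^n$ terms. These have a common denominator, and all the numbers involved have polynomially many bits. By Cramer's rule, the bit length of each message is polynomial in $N$ and $\rho$. The whole computation is thus polynomial in $N$ and $\rho$. We finish by using (3). □

### 4.4. Miscellaneous comments

(1) The algorithm does not need to know $k$. It is correct for every input, and it is fast whenever the ranks are small.

(2) The set $B$ is arbitrary. It need not be a hypothesis or a side, and the first stage need not be repeated when it changes.

(3) We can also compute the mass of any set $B$. Taking $(\alpha_\theta,\beta_\theta)=(1,0)$ on $B$ and $(-1,1)$ elsewhere gives $\Pr[S=B]$.

(4) The exponent must be expected to grow with $k$. Take points in $(0,1]^d$ as answers, together with an extra answer $(1,\dots,1)$. If $t<t'$ are consecutive values of the $j$th coordinate, put support $1-t/t'$ against $\{\theta\mid\theta_j\le t\}$. The evidence on coordinate $j$ then spares $\theta$ with probability $\theta_j$, and these events are nested. So the plausibility of the original points is the volume of the union of the boxes $[0,\theta]$, while the width is at most $2d$. Bringmann and Friedrich [4] show that this volume cannot be computed in time $n^{o(d)}$ under the exponential time hypothesis.

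## 5. The Necessity of Bounded Width

We first show, without any assumption from complexity theory, that large width forces long linear messages.

**Proposition 5.1.** *Suppose there are $k$ pairwise separate bridges across $P$. Then there is a body of evidence on $\mathcal H$ for which every identity*

$$Z(C\cup D)=\sum_{j=1}^ru_j(C)\,v_j(D)\qquad(C\subseteq P,\ D\subseteq\bar P)$$

*has $r\ge2^k$.*

**Proof.** Put support $1/2$ against the hypothesis of each bridge. Restricted to subsets of the ends, $M_P$ is the $k$th tensor power of the nonsingular matrix $\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}$. By (2), the matrix $Z(C\cup D)$ is obtained from $M_P$ by invertible triangular transformations of its rows and columns. So its rank is at least $2^k$. □

We now turn to arbitrary algorithms. A *kind of evidence* is a class $\mathcal K$ of pairs, each consisting of a tree and a family of hypotheses, that is closed under renaming answers, deleting dichotomies, and deleting answers. When we delete answers, we prune the tree, suppress its vertices of degree two, and restrict the hypotheses, discarding those that become trivial.

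The problem of *pooling $r$ bodies of kind $\mathcal K$* is as follows. We are given a tree $T$, families $\mathcal H_1,\dots,\mathcal H_r$, a body of evidence on each, and a set $B$. It is promised that every $(T,\mathcal H_j)$ belongs to $\mathcal K$ and that the conflict is not total. We must compute $\mathrm{Bel}(B)$ for the combination of all the evidence.

A partial matching between $a_1,\dots,a_h$ and $b_1,\dots,b_h$ is *increasing* if it preserves the order of the indices.

**Lemma 5.2.** *Suppose the widths in $\mathcal K$ are unbounded. Then one of the two orders*

$$a_1,\dots,a_h,b_1,\dots,b_h\qquad\text{or}\qquad a_1,\dots,a_h,b_h,\dots,b_1$$

*has the following property for all $h\ge3$. For every increasing partial matching, the comb on this order, together with the matched pairs and their complements, belongs to $\mathcal K$.*

**Proof.** Take a member of $\mathcal K$ with very many pairwise separate bridges across an edge. Delete all other answers and dichotomies. The hypotheses are now the pairs of ends and their complements.

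Regard each side as a binary tree rooted at the edge. A binary tree with at least $2^s$ leaves has a path from its root through $s$ branching vertices. On the first side, keep one leaf hanging from each of these vertices, and delete the other bridges with both their ends. Then do the same on the second side. The resulting tree is a comb in which one side precedes the other, and its size tends to infinity with the original number of bridges.

By the Erdős–Szekeres theorem on monotone subsequences, we can retain a large set of bridges whose ends occur in the same order on the two sides, or in opposite orders. So $\mathcal K$ contains arbitrarily long combs of one of the two displayed forms, with the full matching $\{a_i,b_i\}$.

Given an increasing partial matching, choose increasing maps $f$ and $g$ from $\{1,\dots,h\}$ to the indices of a longer such comb, with $f(i)=g(j)$ exactly when $a_i$ is matched to $b_j$. Keep only the dichotomies with these common indices, and only the answers $a_{f(i)}$ and $b_{g(j)}$. □

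**Theorem 5.3.** *Let $\mathcal K$ be any kind of evidence.*

(a) *If the widths in $\mathcal K$ are bounded, then for every fixed $r$, pooling $r$ bodies of kind $\mathcal K$ takes polynomial time.*

(b) *Otherwise, pooling three bodies of kind $\mathcal K$ is #P-hard under polynomial-time Turing reductions. This holds even for simple support functions against two-element sets, with no conflict.*

**Proof.** Part (a) follows from Theorem 4.2, because the width of a union is at most the sum of the widths.

For (b), we reduce from counting the independent sets of a planar cubic graph $G$. This problem is #P-complete [19]. We also use the fact that a subdivision of any planar graph of maximum degree at most four can be found, in polynomial time, as a subgraph of a square grid of polynomial size [18].

Consider the graph with vertices $a_{ij}$ and $b_{ij}$, for $1\le i,j\le s$, and with three classes of edges:

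$$a_{ij}b_{ij},\qquad a_{ij}b_{i+1,j},\qquad a_{ij}b_{i,j+1}.$$

This is a piece of the hexagonal lattice. If we order the index pairs lexicographically, each class is an increasing partial matching. By Lemma 5.2, any evidence against edges of this graph consists of three bodies of kind $\mathcal K$ on a single comb.

Contracting the first class gives the square grid. Replace each edge of $G$ by a path of ten edges, and embed a subdivision of the result in the grid. Lift this embedding to the lattice, including the edge $a_{ij}b_{ij}$ whenever both its vertices are used. Since the degrees are at most three, we obtain a subgraph $G'$ that is a subdivision of $G$, in which every edge of $G$ has become a path of at least ten edges. Take $s$ large enough that some vertex of the lattice is unused.

Let $\Theta$ be the vertex set of the lattice and $C$ the vertex set of $G'$. Put support $1-q_e$ against each edge $e$ of $G'$. The unused vertex is never excluded, so $Z(\Theta)=0$, and (2) and (3) give

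$$\mathrm{Bel}(\bar C)=Z(C)=\sum_{X\subseteq C}(-1)^{|X|}\prod_{e\text{ meets }X}q_e. \tag{6}$$

For the moment, allow the $q_e$ in this polynomial to be negative. Index matrices by 0 and 1, according as a vertex is outside or inside $X$, and put

$$D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad R_q=\begin{pmatrix}1&q\\q&q\end{pmatrix}D.$$

Summing over the interior vertices of a path whose edges have values $q_1,\dots,q_t$ gives the matrix $R_{q_1}\cdots R_{q_t}D$. Direct multiplication shows that

$$R_{-1}^4=-4I,\qquad R_{-1/2}^2R_{-1}R_{-1/3}R_{-1}=-I,\qquad R_{-1/2}^6=-\tfrac{27}{64}I,$$

and

$$R_{-1/2}^2D=\tfrac34\begin{pmatrix}1&-1\\-1&0\end{pmatrix}. \tag{7}$$

Every integer from 8 upwards is a sum of fours, fives and sixes. So on any path of at least ten edges, we can assign values from $\{-1,-1/2,-1/3\}$ so that the path contributes a known nonzero multiple of (7). Do this on every path of $G'$.

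The sum (6) now reduces to a sum over subsets $X$ of the vertices of $G$. A subset containing both ends of an edge contributes zero. An independent subset meets $3|X|$ edges, so it has sign $(-1)^{|X|+3|X|}=1$. Thus (6) is a known nonzero multiple of the number of independent sets of $G$.

Finally, replace the three negative values by three variables. Then (6) is a polynomial whose degree in each variable is at most the number of edges of $G'$. We can recover it by interpolation from polynomially many rational points of $(0,1)^3$. Each such point specifies three legitimate bodies of evidence. □

The number three is best possible. Consider the kind in which the tree is arbitrary and the hypotheses are pairwise disjoint sets of size at most two, together with their complements. Its width is unbounded. But the small sets in two such families form paths and cycles. List the answers along these, one component after another, and use the comb on this list in place of the given tree. At most two small sets cross any initial segment. At most two pairwise separate bridges use complements of small sets, since three would force four ends into one small set. So the width on the new tree is at most four, and Theorem 4.2 pools the two bodies in polynomial time.

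## 6. Generalizations

Theorem 4.2 extends to belief functions that are carried by partitions with a bounded number $c$ of cells, provided that all non-trivial unions of cells of each partition are counted among the hypotheses.

To see this, observe that the commonality of such a belief function depends only on which cells $X$ meets. Suppose first that it is positive. Its logarithm is then a linear combination of the functions $\chi_E$, where $E$ runs over the non-empty unions of cells, since these form a basis for the functions of this sort that vanish at $\emptyset$. So the commonality is a product of factors, each depending on one $\chi_E$. By Theorem 3.4, each factor depends on only one side within a block, and the rank bound follows. If the commonality has zeros, we mix in a small amount of the vacuous belief function and pass to the limit, which cannot increase the rank. The algorithm is unchanged, except that it uses $2^c$ types in place of four.

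The same argument applies to any product of rational factors, each depending on one $\chi_E$. In particular, suppose a patient may have several diseases, which are independent a priori, and suppose the likelihood of each finding depends only on whether the patient has at least one disease in a set $E$. Given a tree on which these sets and their complements have bounded width, Section 4 computes the exact posterior probability of each disease in polynomial time. Under the same condition on the clauses, it computes the weighted number of models of a monotone formula in conjunctive normal form.

Three limitations remain. First, we have taken the tree as given, and we offer no method for finding a tree of small width. Second, Theorem 5.3 concerns the pooling of several bodies. A single body of large width may be tractable on another tree, or by a method that follows no fixed tree, such as the one for $\beta$-acyclic formulas [2]. Third, our width counts both a hypothesis and its complement, as is natural when evidence may bear on either. Lemma 3.2 depends on this. We do not know whether the rank is still polynomial when all the evidence is negative and the complements are not counted.
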